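# A SHORT CONVERGENCE PROOF FOR RECURSIVE VARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Stadtmüller and Tsybakov on the a.s. convergence, mean square convergence and rate of their recursive kernel estimator of $\mathrm{Var}(Y|X=x)$. The only limit theorem used is the convergence of nonnegative supermartingales. The 1992 statement puts no local condition on the regression function, and we show that it is false without one. We prove both convergence assertions when the regression function is continuous at $x$, or merely continuous there in fourth mean. We prove the stated rate under a further bias condition. This condition holds if the regression function is as smooth as the variance function, and it is necessary for nonnegative kernels that are bounded away from zero near the origin.

AMS Classification: 62 G 05, 62 L 20

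Key words: variance function, recursive kernel estimator, stochastic approximation, rate of convergence.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $EY^4<\infty$. Write

$$Y_i=f(X_i)+\sigma(X_i)\varepsilon_i, \tag{1.1}$$

where, given $X_i=z$, the error $\varepsilon_i$ has mean $0$, variance $1$ and fourth moment $\mu_4(z)$. The aim is to estimate $\sigma^2(x)$ at a fixed point $x$.

Stadtmüller and Tsybakov (1992), cited below as [ST], start from the regression estimator of Révész (1973),

$$\hat f_n(x)=\hat f_{n-1}(x)+\rho_nH_n^{-d}K\Big(\frac{X_n-x}{H_n}\Big)(Y_n-\hat f_{n-1}(x)),\qquad \hat f_0=0, \tag{1.2}$$

with a kernel $K$ and positive numbers $\rho_n,H_n$. Here the pilot $\hat f_n(x)$ may be (1.2) or any other function of the first $n$ observations. With $W_n=h_n^{-d}k((X_n-x)/h_n)$, their variance estimator is

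$$\hat\sigma_n^2(x)=\hat\sigma_{n-1}^2(x)+\gamma_nW_n\big((Y_n-\hat f_{n-1}(x))^2-\hat\sigma_{n-1}^2(x)\big),\qquad \hat\sigma_0^2=0, \tag{1.3}$$

$$0<\gamma_n\to0,\qquad \sum_n\gamma_n=\infty,\qquad 0<h_n\to0. \tag{1.4}$$

Put $Q=[-1,1]^d$, and fix $\gamma>0$ and a cube $I$ centred at $x$. A function is in $\mathrm{Lip}_\alpha(I)$ if, for all $z,z_0\in I$, its Taylor expansion about $z_0$, using all orders $<\alpha$, has remainder at most $L|z-z_0|^\alpha$ in absolute value. The kernel $k$ is bounded, vanishes outside $Q$, and satisfies

$$\int k(u)\,du=1,\qquad \int k(u)u^\nu du=0\quad\text{for }1\le|\nu|<\gamma. \tag{1.5}$$

These are the usual definitions, which we take to be the ones intended in [ST, (1.7), (1.8)]. As in [ST], $X$ has a density $g$, and

$$g\ge g^*>0\ \text{ on } I,\qquad g,\sigma^2\in\mathrm{Lip}_\gamma(I),\qquad \sup_I\mu_4<\infty. \tag{1.6}$$

The response $Y_n$ has conditional mean $f(X_n)$, but (1.3) centres it by an estimate of $f(x)$. Some control of $\Delta=f-f(x)$ is therefore needed. We assume

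$$\int_Q\Delta^4(x+hu)\,du\to0,\qquad h\to0. \tag{1.7}$$

This holds if $f$ is continuous at $x$. For arbitrary $f$, Lebesgue's differentiation theorem gives it at almost every point of $I$, since $Ef^4(X)<\infty$. Finally, put $e_n=\hat f_{n-1}(x)-f(x)$ and

$$A_n\varphi=\int_Qk(u)\,(\varphi g)(x+h_nu)\,du,\qquad \omega_n=|A_n(\Delta^2)|+(A_n\Delta)^2. \tag{1.8}$$

In hypotheses on $Ee_n^4$, these moments are understood to be finite for all $n$. This is automatic for (1.2) with bounded $K$.

**Theorem 1.** Let (1.1) and (1.4)–(1.7) hold.

(i) If

$$\sum_n\gamma_ne_n^4<\infty\ \text{ a.s.},\qquad \sum_n\gamma_n^2h_n^{-d}<\infty, \tag{1.9}$$

then $\hat\sigma_n^2(x)\to\sigma^2(x)$ a.s.

(ii) If

$$Ee_n^4\to0,\qquad \gamma_nh_n^{-d}\to0, \tag{1.10}$$

then $E(\hat\sigma_n^2(x)-\sigma^2(x))^2\to0$.

(iii) Let $\delta,h^*>0$ and $p=\min\{2\gamma/(2\gamma+d),\,4\delta\}$. If

$$Ee_n^4=O(n^{-4\delta}),\qquad h_n=h^*n^{-1/(2\gamma+d)},\qquad \gamma_n=\frac{c^*}n,\qquad c^*>\frac p{2g^*}, \tag{1.11}$$

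and

$$\omega_n=O(n^{-p/2}), \tag{1.12}$$

then

$$E(\hat\sigma_n^2(x)-\sigma^2(x))^2=O(n^{-p}). \tag{1.13}$$

Condition (1.12) holds whenever $f\in\mathrm{Lip}_\beta(I)$ with $\beta+\min(\beta,1)\ge\gamma$, and in particular when $f\in\mathrm{Lip}_\gamma(I)$.

**Remarks.** This is Theorem 1 of [ST], with the same estimator, rate and threshold for $c^*$. The hypotheses differ in three ways.

* Conditions (1.7) and (1.12) are absent from [ST]. The computation [ST, (2.2)] replaces $f(X_n)$ by $f(x)$. This is justified for $f$ constant near $x$, where both conditions are trivial. Theorem 2 below shows that neither can be omitted in general.
* The series in [ST, (1.10)] contains $\gamma_nh_n^{-d}$, and its convergence would contradict (1.4). We read $\gamma_n^2h_n^{-d}$, as in [ST, (2.12)].
* Their assumptions $\sum\gamma_nh_n^{2\gamma}<\infty$ and $nh_n^d\to\infty$ are not needed.

These comments concern the 1992 text. We have not consulted the 1995 journal version.

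The only earlier argument for the theorem that we know is that of [ST], and we keep its plan of bounding a conditional second moment over one step. There the bound comes from the term-by-term estimates [ST, (2.2)–(2.10)]. The three parts are then referred to the Robbins–Siegmund theorem, a lemma in Polyak (1987), and Chung's lemma. Here we condition on $X_n$ first, which reduces the estimates to the two lines (2.2) and (2.3). None of the three auxiliary results is invoked. Part (i) follows from one explicit supermartingale, without stopping times, and parts (ii) and (iii) follow from a single comparison.

The devices have classical origins. A tolerance interval around the target goes back to Dvoretzky (1956); see Liu, Xie and Zhang (2025) for recent results on convergence to a bounded set under nonsummable errors. Our supermartingale is a variant of those of Gladyshev (1965) and Robbins and Siegmund (1971), and the comparison is in the spirit of Chung (1954). For the regression recursion (1.2), Mokkadem, Pelletier and Slaoui (2008) obtain finer asymptotics under stronger assumptions, using an auxiliary recursion and successive upper bounds.

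It remains to explain why the two conditions on $f$ do not reflect a weakness of the proof.

**Theorem 2.**

(i) There is a model, with pilot (1.2), that satisfies (1.1), (1.4)–(1.6), (1.9)–(1.11) and $\sum\gamma_nh_n^{2\gamma}<\infty$, in which $\sigma^2(x)=1$ but $\hat\sigma_n^2(x)\to2$ a.s. and in mean square.

(ii) Let (1.1), (1.4)–(1.7) and (1.11) hold. Suppose that $k\ge0$, and that $k\ge c$ on $cQ$ for some $c\in(0,1)$. Then (1.13) holds if and only if (1.12) holds.

(iii) There is a model as in (ii), with pilot (1.2) and Hölder continuous $f$, in which (1.13) fails.

**Remark.** One can instead repair the estimator, by using the residual $Y_n-\hat f_{n-1}(X_n)$ in analogy with Hall and Carroll (1989). Take the pilot (1.2) with bounded $K$, and redefine $e_n\ge0$ by

$$e_n^4=\int_Q(\hat f_{n-1}-f)^4(x+h_nu)\,du.$$

Then Theorem 1 holds without (1.7) and (1.12). Indeed, $f-\hat f_{n-1}$ takes the place of $\Delta-e_n$ below. The bounds in (2.2) and (2.3) hold with $\omega_n$ replaced by $0$, by the Cauchy–Schwarz inequality, and the rest of the proof carries over.

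## 2. Proofs

**Proof of Theorem 1.** Let $E_{n-1}$ denote expectation given the first $n-1$ observations. Throughout, $n$ is large and $C$ is a nonrandom constant that may change from line to line. Put

$$s=\sigma^2(x),\qquad U_n=\hat\sigma_n^2(x)-s,\qquad t_n=\gamma_nh_n^{-d}.$$

If $\varphi\in\mathrm{Lip}_\gamma(I)$, then $(\varphi g)(x+v)$ is a polynomial in $v$ of degree $<\gamma$, up to $O(|v|^\gamma)$. Hence (1.5) gives

$$A_n\varphi=\varphi(x)g(x)+O(h_n^\gamma). \tag{2.1}$$

Also $\omega_n\to0$, by (1.7) and Hölder's inequality. Thus

$$w_n:=A_n1\to g(x)\ge g^*,\qquad b_n:=|A_n(\sigma^2-s)|+\omega_n=O(h_n^\gamma)+\omega_n\to0.$$

Write (1.3) as $U_n=U_{n-1}+\gamma_nT_n$. Given the past and $X_n=z\in I$, the residual $Y_n-\hat f_{n-1}(x)$ has mean $\Delta(z)-e_n$, variance $\sigma^2(z)$, and fourth moment at most $C(1+\Delta^4(z)+e_n^4)$. Integration over $z$ yields

$$E_{n-1}T_n=-w_nU_{n-1}+m_n,\qquad m_n=A_n\big(\sigma^2-s+(\Delta-e_n)^2\big),\qquad |m_n|\le b_n+Ce_n^2, \tag{2.2}$$

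$$E_{n-1}T_n^2\le Ch_n^{-d}(1+e_n^4+U_{n-1}^2). \tag{2.3}$$

We used $2|e_nA_n\Delta|\le e_n^2+(A_n\Delta)^2$ in (2.2), and (1.7) in (2.3).

Fix $a\ge0$ and $0<\lambda<2g^*$. Let $V_n=(|U_n|-a)_+^2$ be the squared distance from $U_n$ to $[-a,a]$, and let $D$ be $U_{n-1}$ minus its nearest point in that interval. Then

$$D^2=V_{n-1},\qquad DU_{n-1}=D^2+a|D|,\qquad V_n\le(D+\gamma_nT_n)^2.$$

So (2.2) and (2.3) give

$$E_{n-1}V_n\le(1-2w_n\gamma_n)D^2+2\gamma_n|D|(b_n-aw_n+Ce_n^2)+C\gamma_nt_n(1+e_n^4+D^2).$$

Choose $\eta>0$ with $(1+C)\eta<2g^*-\lambda$, and apply $2|D|y\le\eta D^2+y_+^2/\eta$ to the middle term. For all large $n$ with $t_n\le\eta$ we obtain

$$E_{n-1}V_n\le(1-\lambda\gamma_n)V_{n-1}+\gamma_nr_n,\qquad r_n=C\big(e_n^4+t_n+(b_n-aw_n)_+^2\big). \tag{2.4}$$

Neither $\eta$ nor $C$ depends on the gains $\gamma_n$.

**For part (i)**

Take $a>0$. Then $b_n\le aw_n$ eventually, so $\sum\gamma_nr_n<\infty$ a.s. by (1.9). Suppose first that $t_n\le\eta$ eventually, so that (2.4) holds for all $n$ beyond some $N$. Put

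$$\theta_n=\lambda\gamma_n\frac{V_{n-1}}{1+V_{n-1}}-\gamma_nr_n.$$

This depends only on the first $n-1$ observations, and (2.4) gives

$$E_{n-1}(1+V_n)\le(1+V_{n-1})(1-\theta_n)\le(1+V_{n-1})\exp(-\theta_n).$$

Therefore

$$M_n=\frac{1+V_n}{1+V_N}\exp(\theta_{N+1}+\dots+\theta_n),\qquad n\ge N,$$

is a nonnegative supermartingale with $M_N=1$. It has a finite limit a.s. In particular the partial sums of $\sum\theta_n$ are bounded above, which forces

$$\sum_n\gamma_n\frac{V_{n-1}}{1+V_{n-1}}<\infty\quad\text{a.s.} \tag{2.5}$$

Hence $\sum\theta_n$ converges, and the convergence of $M_n$ implies that of $V_n$. The limit is $0$, by (2.5) and $\sum\gamma_n=\infty$. Thus $\limsup|U_n|\le a$ a.s.

In general, let $J=\{n:t_n>\eta\}$. On $J$ we have $\eta^2h_n^d\le\eta\gamma_n\le\gamma_nt_n$, so both $h_n^d$ and $\gamma_n$ are summable over $J$. Replace $\gamma_n$ in (1.3) by $0$ for $n\in J$, $n\ge m$. The gains still have infinite sum, so the preceding argument applies to the new recursion. The two recursions differ only if $W_n\ne0$ for one of these $n$. This has probability at most $C\sum_{n\in J,\,n\ge m}h_n^d$, which tends to $0$ as $m\to\infty$. So again $\limsup|U_n|\le a$ a.s. Now let $a\downarrow0$ along a sequence.

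**For parts (ii) and (iii)**

Take $a=0$. In (ii) set $p=0$, and in (iii) choose $\lambda\in(p/c^*,2g^*)$. In both cases $t_n\to0$, and for some $\kappa>0$ and all large $n$,

$$(1-1/n)^{-p}(1-\lambda\gamma_n)\le1-\kappa\gamma_n.$$

The numbers $y_n=n^pEU_n^2$ are finite, by induction in (1.3). Let $B$ be such that $n^pEr_n\le\kappa B$ eventually. Taking expectations in (2.4) gives

$$y_n-B\le(1-\kappa\gamma_n)(y_{n-1}-B).$$

Since $\gamma_n\to0$ and $\sum\gamma_n=\infty$, iteration shows that $\limsup y_n\le B$.

In (ii), $Er_n\to0$, so every $B>0$ is admissible. In (iii), each of $Ee_n^4$, $t_n$, $h_n^{2\gamma}$ and $\omega_n^2$ is $O(n^{-p})$, so some finite $B$ is admissible. This proves both assertions.

Finally, let $f\in\mathrm{Lip}_\beta(I)$ with $\beta+\min(\beta,1)\ge\gamma$. Then $\Delta(z)=P(z)+O(|z-x|^\beta)$ for a polynomial $P$ with $P(x)=0$, and hence $\Delta^2(z)=P^2(z)+O(|z-x|^\gamma)$. Applying (2.1) to $P$ and $P^2$ gives $\omega_n=O(h_n^\gamma+h_n^{2\beta})=O(h_n^\gamma)$, which implies (1.12). ∎

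**Proof of Theorem 2.** Both examples use $d=\gamma=1$ and $x=0$. Let $X$ be uniform on $[-1,1]$, let $\sigma\equiv1$, and let the errors be standard normal and independent of the design. Take

$$k=K=\tfrac12\mathbf 1_{[-1,1]},\qquad \gamma_n=1/n,\qquad h_n=n^{-1/3},\qquad \rho_n=2/n,\qquad H_n=1.$$

Then $\hat f_n(0)$ is the mean of $Y_1,\dots,Y_n$. For bounded odd $f$ it follows that $Ee_n^4=O(n^{-2})$. All the conditions listed in (i) then hold, with $g^*=\delta=1/2$ and $p=2/3$.

(i) Let $f(z)=\operatorname{sign}z$. Multiply the $X_i$ by independent fair signs, leaving the $Y_i$ unchanged. The kernels are even, so the estimators at $0$ do not change. In the new sample the response is independent of the design, with mean $0$ and variance $2$. Theorem 1 applies to that sample and gives the limit $2$.

(ii) Sufficiency is Theorem 1(iii). Conversely, assume (1.13). Then $|EU_n|$, $Ee_n^2$ and $h_n^\gamma$ are all $O(n^{-p/2})$. Since $k\ge0$ and $(\Delta-e_n)^2\ge\Delta^2/2-e_n^2$, the identity in (2.2) yields

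$$ET_n\ge\tfrac12A_n(\Delta^2)-Cn^{-p/2}.$$

Moreover,

$$\sum_{m<n\le2m}\gamma_nET_n=EU_{2m}-EU_m=O(m^{-p/2}),\qquad \frac{c^*}2\le\sum_{m<n\le2m}\gamma_n\le c^*.$$

So for each large $m$ there is an $n\in(m,2m]$ with $A_n(\Delta^2)\le Cm^{-p/2}$.

Given a large $l$, let $m$ be the integer part of $c^{2\gamma+d}l/2$, and take such an $n$. Then $h_l\le ch_n\le Ch_l$, so that $h_l^{-d}k(v/h_l)\le Ch_n^{-d}k(v/h_n)$ for all $v$. Consequently

$$A_l(\Delta^2)\le CA_n(\Delta^2)=O(l^{-p/2}).$$

The Cauchy–Schwarz inequality gives $(A_l\Delta)^2\le w_lA_l(\Delta^2)$, and (1.12) follows.

(iii) Let $f(z)=|z|^{1/4}\operatorname{sign}z$. Then $A_n(\Delta^2)=h_n^{1/2}/3=n^{-1/6}/3$, which is not $O(n^{-1/3})$. Thus (1.12) fails, and by (ii) so does (1.13). ∎
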